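# Levenberg–Marquardt methods and the projection complexity of equations with convex constraints under general error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $m$ equations $F(x)=0$ whose solution must lie in a closed convex set known only through its projection operator. We assume an error bound $\operatorname{dist}(x,X^*)\le\omega(\|F(x)\|)$, where $\omega$ is nondecreasing and $\omega(t)/t$ is nonincreasing and at least $2$. For normalized affine systems with $m\ge3$ and any number of unknowns, we show that the best deterministic method needs

$$\sqrt{m\ln(1/\varepsilon)}+m\ln(\omega(\varepsilon)/\varepsilon)$$

projections in the worst case to reach a residual $\varepsilon$ with $\omega(\varepsilon)\le1$. This holds up to absolute factors and an additive term $O(m\ln m)$, and the method need not know $\omega$. For known $\omega$, the same formula counts the proximal steps needed for linearly constrained convex minimization with an exact penalty and unknown optimal value. For nonlinear systems with a known curvature bound and a Hölderian error bound of exponent $\gamma>1/2$, an inexact Levenberg–Marquardt method converges locally with order $2\gamma$. As $\varepsilon\to0$, it attains the optimal count within a factor $O(1/(2\gamma-1))$. For $\gamma<1/2$, one quadratic equation can require a power of $1/\varepsilon$.

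*Keywords:* Constrained equations; Levenberg–Marquardt method; Error bounds; Projection oracle; Lower complexity bounds

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F:X\to\mathbb R^m$. We study the problem

$$F(x)=0,\quad x\in X,\tag{1}$$

with solution set $X^*$. Solutions need not be isolated.

Kanzow, Yamashita and Fukushima [10] proposed two Levenberg–Marquardt methods for (1). Their constrained method converges quadratically under a Lipschitzian error bound on $X$, but each step is a convex program over $X$. Their projected method uses one projection per step, but its analysis requires the error bound outside $X$ as well. They left open how to treat a general convex set efficiently, since projections then dominate the cost. This raises a basic question: how many projections does (1) require, and how does that number depend on the error bound?

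Projected methods were later shown to converge R-linearly under weaker conditions [2,3]. Faster rates for feasibility problems were obtained from accumulated supporting halfspaces [14], under uniform semismoothness [5], and for smooth boundaries [4]. Cutting planes for multipliers give bounds proportional to $\ln(1/\varepsilon)$ in related oracle models [9,15]. Hölderian error bounds for unconstrained equations are treated in [1].

We call $\omega:[0,\infty)\to[0,\infty)$ a *modulus* if it is nondecreasing, $\omega(0)=0$, and

$$\kappa(t):=\omega(t)/t$$

is nonincreasing and at least $1$ for $t>0$. Continuity at $0$ is not required. Let $\mathcal P(m,\omega)$ be the class of solvable problems (1), with arbitrary $n$ and a given point $x^0\in X$, such that

$$F(x)=Ax-b,\quad\|A\|\le1,\quad\|F(x^0)\|\le1,\quad\operatorname{dist}(x,X^*)\le\omega(\|F(x)\|)\quad\forall x\in X.$$

A method knows $F$, $x^0$ and $\omega$, and learns about $X$ only by evaluating the projection $P_X$ at points of its choice. Let $\mathcal C(m,\omega,\varepsilon)$ be the least number of projections with which a deterministic method finds $x\in X$ with $\|F(x)\|\le\varepsilon$ for every problem in the class.

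**Theorem 1.1.** *Let $m\ge3$, let $\omega$ be a modulus with $\kappa\ge2$, and let $\varepsilon>0$ satisfy $\omega(\varepsilon)\le1$. Put*

$$\Phi:=\sqrt{m\ln(1/\varepsilon)}+m\ln\kappa(\varepsilon).$$

*Then*

$$\tfrac1{30}\Phi-m\ln(2m)\le\mathcal C(m,\omega,\varepsilon)\le10\,\Phi+30m\ln(5m).$$

The following table lists some special cases.

| $\omega(t)$ for small $t>0$ | Order of $\mathcal C$ as $\varepsilon\to0$ |
|---|---|
| $\kappa_0t$ or $t\ln(1/t)$ | $\sqrt{m\ln(1/\varepsilon)}$ |
| $t\exp(\ln^\alpha(1/t))$, $1/2<\alpha<1$ | $m\ln^\alpha(1/\varepsilon)$ |
| $t^\gamma$, $0<\gamma<1$ | $(1-\gamma)\,m\ln(1/\varepsilon)$ |
| $1$ (valid whenever $\operatorname{diam}X\le1$) | $m\ln(1/\varepsilon)$ |

The method behind the upper bound also solves the linearized subproblems of a Levenberg–Marquardt iteration (Theorem 2.8). Under the assumptions of the constrained method in [10], and given a bound on the curvature of $F$, it retains Q-quadratic convergence with $O(\sqrt{m\ln(1/\varepsilon)})$ projections in total. For Hölder exponents above $1/2$, nonlinearity changes the asymptotic count only by a factor depending on the exponent. Below $1/2$ it rules out every logarithmic bound (Theorem 4.5).

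Several ingredients come from earlier work. The alternative between cutting a localization set and exploiting its thinness is used in contextual pricing [6], as is the volume of a parallel body [11]. Recovering primal points from cuts follows [12]. The lower bounds use the resisting oracles and nested boxes of [13], and hidden orthogonal directions as in [13,16]. Here these devices must withstand exact projections of arbitrarily near or distant points.

Section 2 presents the method for equations, and Section 3 treats convex minimization. Section 4 contains the lower bounds, and Section 5 discusses what remains open.

Norms are Euclidean unless indicated otherwise. We write $B_r(x)$ for a closed ball, $B$ for the closed unit ball of $\mathbb R^m$, and $h_K(y):=\max_{w\in K}\langle w,y\rangle$.

## 2. Inexact constrained Levenberg–Marquardt method

We first describe and analyse an inner iteration for one linearization. We then study the outer iteration and give a version with explicit linear algebra.

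### 2.1. Algorithm and assumptions

Let $H(x)\in\mathbb R^{m\times n}$ be the Jacobian of $F$ or a substitute for it.

**Assumption 2.1.** There are $x^*\in X^*$, $\delta\in(0,\infty]$, $c\ge0$, $L\ge1$ and a modulus $\omega$ such that, for all $x,z\in X\cap B_\delta(x^*)$,

$$\operatorname{dist}(x,X^*)\le\omega(\|F(x)\|),\tag{2}$$

$$\|F(z)-F(x)-H(x)(z-x)\|\le c\|z-x\|^2,\tag{3}$$

$$\|F(z)-F(x)\|\le L\|z-x\|.\tag{4}$$

For linear $\omega$, this is Assumption 2.2 of [10]. The algorithm uses $c$, but not $\omega$, $\delta$ or $L$.

Fix $x\in X$ with $\rho:=\|F(x)\|>0$, and put

$$G(z):=F(x)+H(x)(z-x),\quad N:=5m,\quad M:=2N+1,\quad\rho_j:=\rho\,e^{-j-j^2/N}.$$

The algorithm stores points $p_i\in X$, their residuals $y_i=G(p_i)$, and tolerances $a_i>0$. These define a set of multipliers

$$K:=\{w\in B\mid\langle w,y_i\rangle\ge-a_i\ \text{for all }i\}.$$

Since $w=0$ is strictly feasible, Lagrange duality gives

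$$h_K(y)=\min_{\lambda\ge0}\Big\{\Big\|y+\sum\lambda_iy_i\Big\|+\sum\lambda_ia_i\Big\}.\tag{5}$$

Thus, if $K$ is thin in the direction $y$, stored residuals nearly cancel $y$. All cuts are kept when the target $\rho_j$ decreases.

**Algorithm 2.2** (Inner iteration).

(S.0) Set $z:=x$, $j:=0$, $\eta:=1$, $R:=0$ and $K:=B$.

(S.1) Set

$$t:=\frac{M\eta^2\rho_j^2}{\rho_{j+1}},\quad r:=\sqrt{t\rho_j},\quad\tau:=\max\{\rho_{j+1},\,2Mc(R+r)^2\},\quad a:=\frac\tau M.$$

If $\tau\ge\rho_j$, return $z$.

(S.2) Let $\nu$ be the centroid of $K$, and compute $q:=P_X(z-tH(x)^T\nu)$. Let $p$ be the point of the segment $[z,q]$ at distance $\min\{r,\|q-z\|\}$ from $z$. Set $y:=G(p)$.

(S.3) If $h_K(y)>\tau$, go to (S.4). Otherwise take a minimizer $\lambda$ in (5) and set

$$z:=\frac{p+\sum\lambda_ip_i}{1+\sum\lambda_i}.$$

If $\tau>\rho_{j+1}$, return $z$. Otherwise set $R\leftarrow R+r$, $j\leftarrow j+1$, and go to (S.1).

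(S.4) If $\langle\nu,y\rangle\le a$, store $(p,y,a)$ and update $K$ (a *cut*). Otherwise set $\eta\leftarrow2\eta$. Go to (S.1).

The passes with a given value of $j$ form *stage* $j$.

### 2.2. Analysis of the inner iteration

We use Grünbaum's theorem [8]: a closed halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.

**Lemma 2.3.** *Let $C\subset\mathbb R^m$ be a convex body with centroid $\nu$. Suppose that $\langle\bar w-\nu,y\rangle\ge2Na>0$ for some $\bar w\in C$. Then $C^+:=\{w\in C\mid\langle w-\nu,y\rangle\ge-2a\}$ satisfies $\operatorname{vol}C^+\le e^{-m/N}\operatorname{vol}C$.*

**Proof.** The map $w\mapsto(\bar w+Nw)/(N+1)$ sends $C^+$ into $\{w\in C\mid\langle w-\nu,y\rangle\ge0\}$. Hence $\operatorname{vol}C^+\le(1+1/N)^m(1-1/e)\operatorname{vol}C$. Finally, $1-1/e\le e^{-2/5}=e^{-2m/N}$. □

In the next two lemmas, Assumption 2.1 holds and

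$$\|x-x^*\|+\bar R\le\delta,\quad\text{where}\quad\bar R:=4\sqrt M\sum_{j\ge0}\omega(\rho_j)\sqrt{\rho_j/\rho_{j+1}}.\tag{6}$$

This condition is void if $\delta=\infty$.

**Lemma 2.4.** *At every visit to (S.1):*

(a) *$z\in X\cap B_R(x)$, $\|G(z)\|\le\rho_j$, and all stored points lie in $X\cap B_{R+r}(x)$;*

(b) *$\eta\le4\kappa(\rho_j)$ and $R+r\le\bar R$.*

*A returned point belongs to $X$ and satisfies*

$$\|z-x\|\le\bar R,\quad\|G(z)\|\le2Mc\bar R^2,\quad\|F(z)\|\le(2M+1)c\bar R^2.\tag{7}$$

**Proof.** Note that

$$r=\sqrt M\,\eta\rho_j\sqrt{\rho_j/\rho_{j+1}}\ge3\eta\rho_j.\tag{8}$$

Within a stage, $r$ cannot decrease, and $p\in X\cap B_{R+r}(x)$. The point formed in (S.3) is a convex combination of such points, and it satisfies $\|G(z)\|\le\tau$ by (5). This proves (a) by induction.

We also prove (b) by induction. By (8), the bounds on $\eta$ up to the current visit imply $R+r\le\bar R$. Hence (2)–(4) hold on $X\cap B_{R+r}(x)$. Since $\kappa(\rho_j)$ is nondecreasing in $j$, it suffices to show that $\eta$ is not doubled when $\eta>2\kappa(\rho_j)$.

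If (S.2) is reached, then

$$c(R+r)^2\le a/2,\qquad a\le\rho_j.\tag{9}$$

Thus $\|F(z)\|\le2\rho_j$ by (3), and $\operatorname{dist}(z,X^*)\le2\omega(\rho_j)<\eta\rho_j$ by (2). Choose $\bar z\in X^*$ with $\|\bar z-z\|\le\eta\rho_j\le r$. Then $\|G(\bar z)\|\le a/2$ by (3) and (9).

Suppose that $p=q$. This point minimizes $\langle\nu,G(\cdot)\rangle+\|\cdot-z\|^2/(2t)$ over $X$. Since $\|\nu\|\le1$,

$$\langle\nu,y\rangle\le\langle\nu,G(\bar z)\rangle+\frac{\eta^2\rho_j^2}{2t}\le\frac a2+\frac{\rho_{j+1}}{2M}\le a.$$

Suppose instead that $p\ne q$, so that $\|q-z\|>r$. The projection inequality gives $\langle\nu,H(x)(q-z)\rangle\le-\|q-z\|^2/t$. Therefore

$$\langle\nu,y\rangle\le\rho_j-r\|q-z\|/t\le0.$$

In neither case is $\eta$ doubled, which proves (b).

At either return, $\|G(z)\|\le\tau=2Mc(R+r)^2$. Together with (3), this gives (7). □

**Lemma 2.5.** *The number of projections in stages $0,\dots,J$ is at most*

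$$4J+2N\ln\kappa(\rho_J)+6N\ln(LN).$$

**Proof.** At most $J+1$ passes update $z$, and at most $\log_2(4\kappa(\rho_J))$ passes double $\eta$. It remains to count the cuts.

At a cut, $h_K(y)-\langle\nu,y\rangle>\tau-a=2Na$. Moreover, $\langle w,y\rangle\ge-a$ implies $\langle w-\nu,y\rangle\ge-2a$. By Lemma 2.3, the cut multiplies $\operatorname{vol}K$ by at most $e^{-m/N}$.

From (3), (4), (8) and (9),

$$\|y\|\le\|G(z)\|+Lr+2c(R+r)^2\le2\rho_j+Lr\le2Lr.$$

Since $a\ge\rho_{j+1}/M$, every cut in these stages satisfies

$$\|y\|/a\le\Theta:=8LM^{3/2}\kappa(\rho_J)(\rho_J/\rho_{J+1})^{3/2}.$$

Hence $K\supseteq\Theta^{-1}B$, and the number of cuts is at most

$$N\ln\Theta=N\ln\big(8LM^{3/2}\kappa(\rho_J)\big)+\tfrac32(N+2J+1).$$

Adding the three counts and using $N\ge5$ and $M\le2.2N$ proves the claim. □

We obtain the upper bound in Theorem 1.1.

**Theorem 2.6.** *For a problem in $\mathcal P(m,\omega)$ and $0<\varepsilon<1$, Algorithm 2.2 with $x=x^0$, $H=A$ and $c=0$ produces $z\in X$ with $\|F(z)\|\le\varepsilon$ after at most*

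$$4\sqrt{N\ln(1/\varepsilon)}+2N\ln\kappa(\varepsilon)+6N\ln N$$

*projections.*

**Proof.** Here $G=F$, $\delta=\infty$, $L=1$, and the algorithm never returns. If $\rho>\varepsilon$, let $J$ be the last index with $\rho_J>\varepsilon$. Then $J^2\le N\ln(1/\varepsilon)$ and $\kappa(\rho_J)\le\kappa(\varepsilon)$. Stage $J$ ends with $\|F(z)\|\le\varepsilon$, and Lemma 2.5 applies. □

### 2.3. Local convergence for nonlinear systems

**Algorithm 2.7** (Inexact constrained Levenberg–Marquardt method).

(S.0) Choose $x^0\in X$ and set $k:=0$.

(S.1) If $F(x^k)=0$, stop.

(S.2) Let $x^{k+1}$ be the point returned by Algorithm 2.2 for $x=x^k$. Set $k\leftarrow k+1$ and go to (S.1).

For linear $\omega$, (7) shows that the step $d=x^{k+1}-x^k$ satisfies

$$\|F(x^k)+H(x^k)d\|^2+\|F(x^k)\|^2\|d\|^2=O(\|F(x^k)\|^4).$$

This is the order obtained in [10, Lemma 2.3] for the exact solution of the Levenberg–Marquardt subproblem.

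**Theorem 2.8.** *Let Assumption 2.1 hold with $c\ge1$ and $\omega(t)=\kappa_0\max\{t^\gamma,t\}$, where $1/2<\gamma\le1$. There are constants $\delta_0,C_0>0$, depending only on $m,\gamma,\kappa_0,c,L,\delta$, such that the following hold for $x^0\in X\cap B_{\delta_0}(x^*)$.*

(a) *Algorithm 2.7 stops at a solution or converges to some $\bar x\in X^*$, with $\|F(x^{k+1})\|=O(\|F(x^k)\|^{2\gamma})$ and $\|x^k-\bar x\|=O(\|F(x^k)\|^\gamma)$. For $\gamma=1$, the iterates converge Q-quadratically.*

(b) *For $0<\varepsilon<1$, an iterate with $\|F(x^k)\|\le\varepsilon$ is reached after at most*

$$\frac{23}{2\gamma-1}\Big(\sqrt{N\ln(1/\varepsilon)}+(1-\gamma)N\ln(1/\varepsilon)\Big)+C_0$$

*projections.*

**Proof.** Consider one inner iteration with $\rho<1$. Since $\gamma>1/2$ and $2j+1-j^2\le2$,

$$\bar R\le4\sqrt M\kappa_0\rho^\gamma\sum_{j\ge0}e^{-j/2+1/2+1/N}\le C_1\rho^\gamma,\qquad C_1:=21\sqrt M\kappa_0.$$

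Assume (6). By (8), $R+r\ge3\rho$ throughout. A stage $J$ that uses a projection therefore has $\rho_J>\tau\ge\rho^2$. By Lemma 2.5, the inner iteration returns after at most

$$4\sqrt{N\ln(1/\rho)}+4(1-\gamma)N\ln(1/\rho)+6N\ln(\kappa_0LN)\tag{10}$$

projections. By (7), the new residual is at most $C_2\rho^{2\gamma}$, where $C_2:=(2M+1)cC_1^2$.

(a) Put $s:=\gamma+1/2$ and $\phi_k:=\|F(x^k)\|$. Choose $\bar\rho\in(0,1)$ such that $C_2\rho^{2\gamma}\le\rho^s\le\rho/4$ for $\rho\le\bar\rho$. Then choose $\delta_0$ with $L\delta_0\le\bar\rho$ and $\delta_0+2C_1(L\delta_0)^\gamma\le\delta$. Induction gives $\phi_{k+1}\le\phi_k^s\le\phi_k/4$, because (6) follows at each step from

$$\|x^k-x^*\|+C_1\phi_k^\gamma\le\delta_0+C_1\sum_{l\le k}\phi_l^\gamma\le\delta.$$

The iterates form a Cauchy sequence. Its limit $\bar x$ is a solution by (4), and $\|x^k-\bar x\|\le2C_1\phi_k^\gamma$. For $\gamma=1$, we obtain $\|x^{k+1}-\bar x\|\le2C_1C_2L^2\|x^k-\bar x\|^2$.

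(b) Put $\Lambda:=\ln(1/\varepsilon)$ and $\Lambda_k:=\ln(1/\phi_k)$. Then $\Lambda_{k+1}\ge s\Lambda_k$. Summing over the indices with $\Lambda_k<\Lambda$ gives

$$\sum\sqrt{\Lambda_k}\le\frac{5.5\sqrt\Lambda}{2\gamma-1},\qquad\sum\Lambda_k\le\frac{3\Lambda}{2\gamma-1}.$$

There are $O(\ln(2+\Lambda))$ such indices. The last term in (10) therefore contributes at most $\sqrt\Lambda+C_0$ in total, and summing (10) proves (b). □

### 2.4. Ellipsoidal version

Centroids are expensive. For $m\ge2$, they can be avoided by taking $N:=4m(m+1)$ and maintaining an ellipsoid $E\supseteq K$, initially $B$. Its center serves as $\nu$, and $h_E$ replaces $h_K$ in (S.3). Recall that a rank-one update encloses any half of $E$ in an ellipsoid $E'$ with $\operatorname{vol}E'\le e^{-1/(2m+2)}\operatorname{vol}E$ [7]. This factor equals $e^{-2m/N}$.

At a cut, let $E'$ enclose $\{w\in E\mid\langle w-\nu,y\rangle\ge0\}$, and let $\bar w$ maximize $\langle\cdot,y\rangle$ over $E$. Replace $E$ by $\bar w+(1+1/N)(E'-\bar w)$. By the proof of Lemma 2.3, this ellipsoid contains $\{w\in E\mid\langle w,y\rangle\ge-a\}$ and has the required volume.

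Whenever $\|\nu\|>1$, make an auxiliary central cut with $(y_i,a_i):=(-\nu,\|\nu\|^2)$. It preserves $K$, uses no projection, and also reduces the volume by the required factor.

The weights in (S.3) come from a backward pass as in [12]. Let $E_i$ be the ellipsoid after cut $i$. Since $0\in E_{i-1}$ and $a_i>0$, duality gives

$$\min_{\lambda_i\ge0}\{h_{E_{i-1}}(v+\lambda_iy_i)+\lambda_ia_i\}\le h_{E_i}(v).$$

Start with $v=y$ at the last cut, solve this scalar problem, replace $v$ by $v+\lambda_iy_i$, and continue backwards. The result satisfies $\|y+\sum\lambda_iy_i\|+\sum\lambda_ia_i\le\tau$. Auxiliary cuts have $\|y_i\|\le a_i$, so their terms can be dropped.

Thus Theorems 2.6 and 2.8 hold with the new $N$. Each scalar problem reduces to a quadratic equation, so the inner iteration needs no optimization solver besides $P_X$.

## 3. Convex minimization with unknown optimal value

The cuts of Section 2 use the fact that the residual vanishes at a solution. We now show that the same count is attainable when the optimal value is unknown.

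### 3.1. Algorithm and assumptions

Consider

$$\min f(x)\quad\text{s.t.}\quad F(x):=Ax-b=0,\tag{11}$$

where $f$ is proper, closed and convex, and $\|A\|\le1$. One *proximal step* returns a point $\operatorname{prox}_{tf}(z)$ and the value of $f$ there. Let $S$ be the solution set, $f^*$ the optimal value, and

$$\operatorname{gap}(x):=f(x)-f^*+\|F(x)\|.$$

**Assumption 3.1.** The set $S$ is nonempty and $0\le\operatorname{gap}(x)$ for all $x$. For a known modulus $\omega$, we have $\operatorname{dist}(x,S)\le\omega(\operatorname{gap}(x))$ on $\operatorname{dom}f$. A point $x^0$ with $\operatorname{gap}(x^0)\le1$ is given.

Let $N=5m$, $M=2N+1$ and $\rho_j=e^{-j-j^2/N}$.

**Algorithm 3.2.**

(S.0) Set $z:=x^0$, $j:=0$ and $K:=B$.

(S.1) Set $a:=\rho_{j+1}/M$, $t:=\omega(\rho_j)^2/(2a)$ and $\beta_j:=a/(7t)$. Let $\nu$ be the centroid of $K+\beta_jB$. Compute and store $p:=\operatorname{prox}_{tf}(z-tA^T\nu)$ and $y:=F(p)$.

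(S.2) If $h_K(y)-\langle\nu,y\rangle>2Na$, replace $K$ by $\{w\in K\mid\langle w-\nu,y\rangle\ge-a\}$ and go to (S.1).

(S.3) Minimize $\sum\lambda_if(p_i)+\|\sum\lambda_iy_i\|$ over convex weights on all stored points. Set $z:=\sum\lambda_ip_i$, $j\leftarrow j+1$, and go to (S.1).

### 3.2. Number of proximal steps

**Theorem 3.3.** *Under Assumption 3.1, for $0<\varepsilon<1$, Algorithm 3.2 reaches $\operatorname{gap}(z)\le\varepsilon$ within $12\Phi+30m\ln(5m)$ proximal steps. Under the hypotheses of Theorem 1.1, every deterministic method needs at least $\Phi/30-m\ln(2m)$ steps in the worst case.*

**Proof.** We show by induction that $\operatorname{gap}(z)\le\rho_j$ and $K\ne\emptyset$. Put $\ell(w):=f(p)+\langle w,y\rangle$, and let $\bar z\in S$ be nearest to $z$. Strong convexity of the proximal objective gives

$$\ell(\nu)+\frac{\|p-\bar z\|^2}{2t}\le f^*+\frac{\|z-\bar z\|^2}{2t}\le f^*+a.\tag{12}$$

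Hence each $w$ removed in (S.2) satisfies $\ell(w)<f^*$.

By the minimax theorem, the minimum in (S.3) equals $\max_{w\in B}\min_i\ell_i(w)$. It is at least $f^*$, because $f$ is convex and $\operatorname{gap}\ge0$. Thus $K$ cannot become empty. When (S.3) is reached, (12) gives $\ell(w)\le f^*+Ma$ on $K$. The minimum is therefore at most $f^*+\rho_{j+1}$, which completes the induction.

Next, $\|\nu\|\le2$ and $\operatorname{gap}(p)\ge0$ imply $\ell(\nu)\ge f^*-3\|y\|$. Also $\|y\|\le\|p-\bar z\|$ and $2a\le t$. So (12) yields $\|y\|^2\le6t\|y\|+t^2$, whence $\|y\|\le7t$ and $\beta_j\|y\|\le a$. By Lemma 2.3, each cut multiplies $\operatorname{vol}(K+\beta_jB)$ by at most $e^{-m/N}$.

The numbers $\beta_j<1$ are nonincreasing, so stages $0,\dots,J$ contain at most

$$N\ln(2/\beta_J)=N\ln(7M^2)+2N\ln\kappa(\rho_J)+2(N+2J+1)$$

cuts. Add the $J+1$ remaining passes and choose $J$ as in Theorem 2.6. The total is at most $5\sqrt{N\ln(1/\varepsilon)}+2N\ln\kappa(\varepsilon)+6N\ln N$, which gives the upper bound.

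The lower bound follows from Theorem 1.1 by taking $f$ to be the indicator function of $X$. □

For example, let $f_1,f_2$ be Lipschitz convex functions on $\mathbb R^m$ whose sum attains its minimum and grows at least linearly with the distance from its minimizers. After scaling, Assumption 3.1 holds with linear $\omega$ for $f=f_1(x_1)+f_2(x_2)$ and $F=(x_1-x_2)/\sqrt2$. Given these constants, the sum can be minimized with $O(\sqrt{m\ln(1/\varepsilon)})$ separate proximal steps as $\varepsilon\to0$.

## 4. Lower bounds

We treat the two terms of $\Phi$ separately and then turn to nonlinear systems. In each case, the set $X$ is constructed while a given deterministic method runs. A method that stops early is continued with arbitrary queries.

### 4.1. Dependence on the accuracy

Let $D$ be the unit ball of $\mathbb R^d$. For a continuous convex function $g:D\to\mathbb R$, put

$$C(g):=\{(s,t)\in\mathbb R^d\times\mathbb R\mid\langle\sigma,s\rangle-t\le g(\sigma)\ \ \forall\sigma\in D\}.$$

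This is the epigraph of the conjugate $g^*$, which is $1$-Lipschitz and satisfies $g^*(0)=-\min g$. If $z\notin C(g)$ has projection $p$, then $z-p$ is a positive multiple of $(\sigma,-1)$ for some $\sigma\in D$ whose inequality is active at $p$. We call $\sigma$ the *slope* of $z$ for $g$. We write $\vee$ for the pointwise maximum.

**Lemma 4.1.** *Let $g\le g'$ be continuous and convex on $D$.*

(a) *If $z\in C(g)$, or if $g'=g$ at the slope of $z$ for $g$, then $P_{C(g')}(z)=P_{C(g)}(z)$.*

(b) *If $z\notin C(g')$, its slopes $\sigma,\sigma'$ and its distances $\Delta,\Delta'$ to the two sets satisfy $\|\sigma-\sigma'\|^2\le8\ln(\Delta/\Delta')$.*

**Proof.** (a) The set $C(g')$ contains $C(g)$. In the second case it also lies in the supporting halfspace determined by the projection onto $C(g)$.

(b) Let $p,p'$ be the projections, and let $\vartheta$ be the angle between $z-p$ and $z-p'$. From $\langle z-p',p-p'\rangle\le0$ we get $\cos\vartheta\ge\Delta'/\Delta$. The parallelogram spanned by $(\sigma,-1)$ and $(\sigma',-1)$ has area at least $\|\sigma-\sigma'\|$ and at most $2\sin\vartheta$. Hence $\|\sigma-\sigma'\|^2\le4(1-(\Delta'/\Delta)^2)\le8\ln(\Delta/\Delta')$. □

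Fix $g$, $z=(s,t)$ and $w\in(0,1]$ with $w^{-2}\in\mathbb N$. Call an interval $[\alpha,\alpha']$ *good* if one of the following holds:

- $z\in C(g\vee\alpha)$.
- $z\notin C(g\vee\alpha')$, and the slope of $z$ for every continuous convex function between $g\vee\alpha$ and $g\vee\alpha'$ is within $w/4$ of its slope for $g\vee\alpha$.

**Lemma 4.2.** *If an interval is divided into $T:=3200/w^2$ equal parts, at most $T/4$ parts are not good.*

**Proof.** Put $\Delta(\alpha):=\operatorname{dist}(z,C(g\vee\alpha))$ and

$$\psi(\alpha):=\max_{\sigma\in D}\{\langle\sigma,s\rangle-t-\max\{g(\sigma),\alpha\}\}.$$

The function $\psi$ is concave and nonincreasing. We have $\Delta>0$ exactly when $\psi>0$, and then $\psi/\sqrt2\le\Delta\le\psi$.

Let $\alpha_0<\dots<\alpha_T$ be the nodes, and let $l$ be the last index with $\psi(\alpha_l)>0$. If there is none, all parts are good. Otherwise the parts $[\alpha_i,\alpha_{i+1}]$ with $i>l$ are good.

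Put $l':=l-T/8$. If $l'>0$, concavity gives $\psi(\alpha_{l'})\ge\psi(\alpha_0)/8$, so

$$\sum_{i<l'}\ln\frac{\Delta(\alpha_i)}{\Delta(\alpha_{i+1})}\le\ln(8\sqrt2)<3.$$

At most $384/w^2$ of these nonnegative terms exceed $w^2/128$. The other terms correspond to good parts by Lemma 4.1(b). In all cases, at most $384/w^2+T/8+1\le T/4$ parts are not good. □

**Theorem 4.3.** *Let $m\ge3$ and $\omega(t)=2t$. For every deterministic method there is a problem in $\mathcal P(m,\omega)$, with $n\le m+1$ and a unique solution $x^*$, such that the estimate $x^{(k)}$ formed after $k$ projections satisfies*

$$\|x^{(k)}-x^*\|\ge2\exp\Big(-\frac{9(k+1)^2}m-9(k+1)\ln(2m)\Big)\quad\forall k\ge0.$$

**Proof.** Let $d:=\lfloor(m-1)/2\rfloor\ge m/4$. For $x=(s^+,t^+,s^-,t^-)\in\mathbb R^{2d+2}$, put

$$F(x):=\big(s^+,\ s^-,\ (t^++t^-)/\sqrt2\big),\qquad x^0:=(0,\tfrac12,0,\tfrac12).$$

Append a zero equation if $m$ is even. We construct $X=C(g^+)\times C(g^-)$.

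*Construction.* After $j$ queries we have an interval $I_j=[\mu_j-r_j,\mu_j+r_j]$. For each sign $e=\pm$, we also have a box $Q_j^e\subset D$ and a convex function $g_j^e\ge e\mu_j-r_j$, with equality on $Q_j^e$. Put $\bar g_j^e:=g_j^e\vee(e\mu_j+r_j)$. Initially,

$$\mu_0=0,\quad r_0=\tfrac12,\quad g_0^e=-\tfrac12,\quad Q_0^e=[-d^{-1/2},d^{-1/2}]^d.$$

Let $(z^+,z^-)$ be query $j$, and let $i\equiv j\pmod d$. In coordinate $i$, both boxes $Q_{j-1}^e$ have half-width

$$w:=d^{-1/2}4^{-\lfloor(j-1)/d\rfloor}.$$

Divide $I_{j-1}$ into $3200/w^2$ equal parts. By Lemma 4.2, for at least half of the parts $I$, the interval $eI$ is good for $(g_{j-1}^e,z^e)$ for both signs. Choose such a part whose distance from $-t^+(x^{(j-1)})$ is at least its length $|I|$. This last requirement excludes at most three parts. Let $\mu_j$ be the midpoint of $I$, and set

$$r_j:=w|I|/40=w^3r_{j-1}/64000.$$

Fix a sign $e$, omit it from the superscripts, and write $eI=[\alpha,\alpha']$. Let $\bar\sigma$ be the center of $Q_{j-1}$, and put $u(\sigma):=\pm(\sigma_i-\bar\sigma_i)/w$. Choose the sign so that $u\le0$ at the slope of $z$ for $g_{j-1}\vee\alpha$, if that slope exists. Define

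$$h:=e\mu_j+r_j(3-8u),\quad g_j:=g_{j-1}\vee h\vee(e\mu_j-r_j),\quad Q_j:=\{\sigma\in Q_{j-1}\mid u(\sigma)\ge\tfrac12\}.$$

Then $g_j=e\mu_j-r_j$ on $Q_j$. Since $|u|\le2/w$ on $D$, the values of $h$ lie in $eI$. Hence

$$g_{j-1}\vee\alpha\le g_j\le\bar g_j\le g_{j-1}\vee\alpha'\le\bar g_{j-1}.\tag{13}$$

We answer the query with the projections onto $C(g_j^+)$ and $C(g_j^-)$.

*Consistency.* By (13) and $\bar g_j-g_j\le2r_j$, the functions $g_j$ converge uniformly to a convex function $g$ with $g_j\le g\le\bar g_j$. Suppose that query $j$ has $z\notin C(g_j)$. Since $eI$ is good, the slope $\sigma$ of $z$ for $g_j$ satisfies $u(\sigma)\le1/4$. Thus $h(\sigma)\ge e\mu_j+r_j$, and $g_j(\sigma)=\bar g_j(\sigma)=g(\sigma)$. By Lemma 4.1(a), every answer is the projection onto the final set $X$.

*Error bound.* Let $\mu:=\lim\mu_j$. Then $\min g^e=e\mu$, so $x^0\in X$, and the unique solution is $x^*=(0,-\mu,0,\mu)$. For $x\in X$, the numbers $\theta^e:=t^e+e\mu$ satisfy $\theta^e\ge-\|s^e\|$. Therefore

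$$\theta^+-\theta^-\le t^++t^-+2\|s^-\|\le\sqrt6\,\|F(x)\|,$$

and the same bound holds for $\theta^--\theta^+$. It follows that

$$\|x-x^*\|^2=\|F(x)\|^2+\tfrac12(\theta^+-\theta^-)^2\le4\|F(x)\|^2.$$

*Rate.* The choice of $I$ gives $\|x^{(j-1)}-x^*\|\ge|I|\ge2r_j$. The recursion for $r_j$ gives

$$\ln(1/r_j)\le j(12+\tfrac32\ln d)+2.1\,j^2/d\le9j\ln(2m)+9j^2/m.\qquad\square$$

Scaling this example brings $x^0$ arbitrarily close to $x^*$ without changing the constants in Assumption 2.1. Consequently, no deterministic method with boundedly many projections per iteration has order greater than one on a neighbourhood determined by those constants.

### 4.2. Dependence on the error bound

The second construction adds hidden coordinates. They make a projection onto $X$ no more informative than a linear maximization over $F(X)$.

**Theorem 4.4.** *Under the hypotheses of Theorem 1.1,*

$$\mathcal C(m,\omega,\varepsilon)\ge\tfrac1{27}m\ln\kappa(\varepsilon)-m\ln(2m).$$

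**Proof.** Put $d:=m-1$, $\ell:=\lfloor(\ln\kappa(\varepsilon)-5\ln m)/18\rfloor$ and $k:=\ell d$. The asserted bound is at most $k$. We may therefore assume $\ell\ge1$ and show that $k$ projections do not suffice. Set

$$q:=1/5000,\quad\Gamma_l:=q^l/5,\quad\beta:=q^\ell/m^2,$$

and let $F(y,u):=y$ on $\mathbb R^m\times\mathbb R^{2k+2}$. We first work with tolerance $\beta$ and rescale at the end.

*Step 1: sets of residuals.* We construct polytopes $Y_0\subseteq\dots\subseteq Y_k\subseteq B$. The set $Y_j$ is chosen in response to a vector $\nu^j\in\mathbb R^m$, which Step 2 will supply. The steps form cycles $l=0,\dots,\ell-1$ of length $d$, and cycle $l$ determines a sign vector $\xi^l\in\{\pm1\}^d$.

For $\nu=(v,\theta)\in\mathbb R^d\times\mathbb R$, define

$$v^0:=v,\quad v^{l+1}:=4v^l+3\theta\xi^l,\quad|\nu|_l:=\max\{\|v^l\|_\infty,|\theta|\}.$$

Then $|\nu|_l\le|\nu|_{l+1}\le7|\nu|_l$. We identify linear forms in $\nu$ with vectors of $\mathbb R^m$.

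The *guards* of cycle $l$ are the $2d$ forms $\Gamma_l(\pm2v_i^l-3\theta)$. Suppose that step $j$ is the $s$-th step of cycle $l$. Among the indices not yet used in this cycle, choose $i$ maximizing $|v_i^l|$ at $\nu^j$. Choose $\xi_i^l$ so that $\xi_i^lv_i^l=|v_i^l|$ there. The *test* of this step is the form

$$\Gamma_l\Big(\xi_i^lv_i^l+\Big(\frac14-\frac s{8d}\Big)\theta\Big).$$

Let $Y_0$ be the convex hull of the guards of cycle $0$. Let $Y_j$ be the convex hull of $Y_{j-1}$, the current guards and the new test. Every form of cycle $l$ is bounded in absolute value by $5\Gamma_l|\nu|_l\le\|\nu\|$, so $Y_j\subseteq B$. Finally, put $Y_{k+1}:=\operatorname{conv}(Y_k\cup\beta B)$.

We claim that, for $1\le j\le k$,

$$h_{Y_{k+1}}(\nu')=h_{Y_j}(\nu')\quad\text{whenever }\|\nu'-\nu^j\|\le2\beta\|\nu^j\|.\tag{14}$$

Evaluate all forms at $\nu^j$, and put $V:=\Gamma_l|\nu^j|_l$.

- If $\theta\ge\|v^l\|_\infty/8$, the new test is at least $V/64$. It exceeds every later test of the cycle by at least $V/(64d)$.
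- Otherwise, the largest guard is $\Gamma_l(2\|v^l\|_\infty-3\theta)$. It exceeds zero and every test of the cycle by at least $V/2$.

All forms of later cycles are at most $35qV\le V/128$. Thus $h_{Y_j}(\nu^j)$ exceeds zero and every form first added after step $j$ by at least

$$V/(128d)\ge7\beta\|\nu^j\|.$$

For vectors in $\beta B$, the margin is at least $6\beta\|\nu^j\|$. Passing to $\nu'$ changes each margin by at most $4\beta\|\nu^j\|$. This proves (14).

Now define $\nu^*$ by $\theta=1$ and $v^\ell=0$. Backward induction gives $\|v^l\|_\infty\le1$ and $\xi_i^lv_i^l\le-1/2$ for $l<\ell$. Every guard and test is therefore at most $-\Gamma_{\ell-1}/4$ at $\nu^*$. Since $\|\nu^*\|\le\sqrt m$, we obtain

$$\|y\|>\beta\quad\forall y\in Y_k.\tag{15}$$

*Step 2: lifting.* Put

$$u^0:=0,\quad u^j:=u^{j-1}+\zeta^j/\beta,\quad X_j:=\operatorname{conv}\bigcup_{i\le j}(Y_i\times\{u^i\}).$$

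Here $\zeta^j$ is a unit vector orthogonal to all earlier $\zeta^i$ and to the $u$-components of the first $j$ queries. The output of the method counts as query $k+1$ for this purpose. Take $x^0\in X_0$ and $X:=X_{k+1}$.

Given the $j$-th query $z$, with $j\le k$, compute $p:=P_{X_{j-1}}(z)$. Let $\nu^j$ be the $y$-component of $z-p$. Choose $Y_j$ by Step 1 and answer $p':=P_{X_j}(z)$.

Write $p'=(1-\lambda)x+\lambda(y,u^j)$ with $x\in X_{j-1}$, $y\in Y_j$ and $\lambda\in[0,1]$. For any $y'\in Y_{j-1}$, the point $(1-\lambda)x+\lambda(y',u^{j-1})$ lies in $X_{j-1}$. Also, $z-p$ is orthogonal to $(0,\zeta^j)$. The two projection inequalities therefore give

$$\|p'-p\|^2\le\langle z-p,p'-p\rangle\le\lambda\langle\nu^j,y-y'\rangle\le2\lambda\|\nu^j\|.$$

The component of $p'-p$ along $(0,\zeta^j)$ is $\lambda/\beta$. Hence $\|p'-p\|\le2\beta\|\nu^j\|$.

Consequently, (14) applies to the $y$-component of $z-p'$. Its $u$-component is orthogonal to $u^i-u^j$ for all $i>j$. So $\langle z-p',\cdot\rangle$ has the same maximum over $X$ as over $X_j$, and $p'=P_X(z)$.

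The output is orthogonal to $(0,\zeta^{k+1})$. If it belongs to $X$, it therefore belongs to $X_k$, and its residual exceeds $\beta$ by (15).

*Step 3: error bound.* The diameter of $X$ is at most $D_0:=2\sqrt{k+1}/\beta$, and

$$D_0/\beta\le m^5e^{18\ell}\le\kappa(\varepsilon).$$

Let $x=(y,u)\in X$ with $y\ne0$. The segment from $x$ to $(-\beta y/\|y\|,u^{k+1})\in X$ meets $X^*$ at the fraction $\|y\|/(\beta+\|y\|)$ of its length. Hence $\operatorname{dist}(x,X^*)\le D_0\min\{1,\|y\|/\beta\}$.

Scale the whole construction by $\varepsilon/\beta$. The method then fails to reach residual $\varepsilon$, while

$$\operatorname{dist}(x,X^*)\le\kappa(\varepsilon)\min\{\varepsilon,\|F(x)\|\}\le\omega(\|F(x)\|).$$

Finally, $\|F(x^0)\|\le\varepsilon/\beta\le\omega(\varepsilon)\le1$, so the problem belongs to $\mathcal P(m,\omega)$. □

**Proof of Theorem 1.1.** The upper bound is Theorem 2.6 with $N=5m$. Write $\mathcal C=\mathcal C(m,\omega,\varepsilon)$. The problem of Theorem 4.3 belongs to $\mathcal P(m,\omega)$, and its feasible points with residual at most $\varepsilon$ are within $2\varepsilon$ of $x^*$. Hence

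$$\ln(1/\varepsilon)\le\frac9m\Big(\mathcal C+1+\frac m2\ln(2m)\Big)^2.$$

This gives $\sqrt{m\ln(1/\varepsilon)}\le3(\mathcal C+m\ln(2m))$. Theorem 4.4 gives $m\ln\kappa(\varepsilon)\le27(\mathcal C+m\ln(2m))$. Adding the two inequalities completes the proof. □

### 4.3. Nonlinear systems

Both lower bounds apply to local methods. The first example can be scaled into any prescribed neighbourhood, and the second has diameter at most $\omega(\varepsilon)$. Thus, for $m\ge3$, $\kappa_0\ge2$ and $\varepsilon\to0$, Theorem 2.8(b) with $N=5m$ is optimal within a factor $O(1/(2\gamma-1))$. The next result shows that the threshold $1/2$ cannot be lowered.

**Theorem 4.5.** *Let $n\ge2$, $0<\gamma<1/2$ and $F(x):=(1-\|x\|^2)/2$. Let $\varepsilon>0$ satisfy $4\varepsilon<\varepsilon^{2\gamma}$. There is a family of convex sets satisfying Assumption 2.1 with $\delta=\infty$, $c=L=1$ and $\omega(t)=3\max\{t^\gamma,t\}$, with a common starting point within $3\varepsilon^\gamma$ of the solution, on which every deterministic method needs at least*

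$$\big(\varepsilon^{\gamma-1/2}/\sqrt8\big)^{n-1}-1$$

*projections in the worst case to find a feasible point with residual at most $\varepsilon$.*

**Proof.** Put $s:=1-4\varepsilon$ and $h:=1-\varepsilon^{2\gamma}\in(0,s)$, and define

$$W:=\{x\mid\|x\|\le s,\ x_1\ge h\},\qquad V:=\{v\mid\|v\|=1,\ v_1\ge h\}.$$

The family consists of the sets $X_v:=\operatorname{conv}(W\cup\{v\})$ for $v\in V$, with a fixed starting point in $W$. Each set has diameter at most $2\sqrt{1-h^2}\le3\varepsilon^\gamma$, and its unique solution is $v$.

For $x=(1-\lambda)v+\lambda w$ with $w\in W$ and $\lambda\in[0,1]$, we have $F(x)\ge2\lambda\varepsilon$. Hence $\|x-v\|\le3\lambda\varepsilon^\gamma\le3F(x)^\gamma$, which proves (2). Conditions (3) and (4) hold with $H=F'$.

Answer each query $z$ with $p:=P_W(z)$. The vector $z-p$ is a nonnegative combination of the outer normals of the active constraints. Since $v_1\ge h$, we have $\langle z-p,v-p\rangle\le0$ unless $\|p\|=s$ and $\langle p,v\rangle>s^2$. So the answer is correct for $X_v$ unless $\|v-p\|^2<1-s^2\le8\varepsilon$.

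A successful output $x$ lies in $X_v\setminus W$, because $F\ge2\varepsilon$ on $W$. Then $P_{X_v}(x)\ne P_W(x)$, so $v$ is within $\sqrt{8\varepsilon}$ of $P_W(x)$.

If $k$ projections always suffice, $V$ is therefore covered by $k+1$ balls of radius $\sqrt{8\varepsilon}$. The projection of $V$ onto $\{x_1=0\}$ is a ball of radius at least $\varepsilon^\gamma$. Comparing volumes proves the claim. □

## 5. Final remarks

For affine systems at high accuracy, the number of projections is determined, up to absolute factors, by the number of equations and by the error bound at the target residual. The same count governs convex minimization by proximal steps under Assumption 3.1. Up to a factor depending on the exponent, it also governs the local solution of nonlinear systems with Hölder exponent above $1/2$.

The results have several limits. The lower bounds concern deterministic methods, and the term $m\ln m$ leaves the low-accuracy range undetermined. Theorem 4.4 uses $O(m\ln\kappa(\varepsilon))$ unknowns, and we do not know whether $O(m)$ unknowns suffice. The nonlinear case $\gamma=1/2$ is not settled here. All counts refer to exact arithmetic. The ellipsoidal version has explicit steps but a worse dependence on $m$, and its numerical behaviour has not been tested.
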